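# How Many Iterations Does Iterative RLHF Need? Tight Bounds for Exploration with Gibbs Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative RLHF trains two models, has people compare their responses, and repeats. For the KL-regularized bandit with a $d$-dimensional linear reward of norm at most $B$, Xiong et al. (2023) showed that $\widetilde O(d)$ iterations suffice when both models are Gibbs policies of such rewards. We determine how far this can be improved. Suppose that the rewards used to train the deployed models may have norm up to $\rho B$. With polynomial batch sizes, the number of iterations needed to find an $\epsilon$-optimal policy is

$$\Theta\Big(1+\frac{d}{\rho^2}+\frac{L}{\log(L+\rho^2/d)}\Big),\qquad L=\log\frac B\epsilon,$$

for every $\rho\ge1$ and $3\le L\le d^{1/3}$. With fewer iterations, the number of comparisons must be exponential in $1/\eta$, where $\eta$ is the KL coefficient.

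The original bound is therefore optimal, up to logarithms, for its policy class, while enlarging that class gives a quadratic speedup. Our algorithm deploys two opposite perturbations of the estimated reward, chosen by a maximum principle. For $\rho$ between an absolute constant and $\sqrt d$, it attains the fast sample complexity $\widetilde O(d^2/(\eta\epsilon))$, at fixed $B$, in $\widetilde O(d/\rho^2)$ iterations.

## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) is usually run in a few large batches, because each batch requires training and deploying new models. Xiong et al. (2023) modeled this process as a KL-regularized contextual bandit. In their online algorithm, a main agent and an enhancer each supply one response per comparison. Both are *Gibbs policies*, that is, exact solutions of the regularized problem for some linear reward. Their Theorem 3 finds an $\epsilon$-optimal policy in $\widetilde O(d)$ iterations, whereas their experiments use three.

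Existing theory does not say whether the factor $d$ is needed. Deterministic policies need order $d$ deployments (Huang et al., 2022). A mixture of many policies needs only one (Zanette et al., 2021), but a mixture of Gibbs policies is generally not a Gibbs policy. Gibbs policies lie between these two cases. They are random, but their randomness comes from a base model that we do not choose, and it can be exponentially weak in the directions that matter.

We show that the answer depends on the ratio $\rho$ between the largest reward norm allowed during data collection and the norm bound on the true reward. Equivalently, the reward class stays fixed, and the KL coefficient may be lowered to $\eta/\rho$ during data collection. Our contributions are as follows.

- We determine the optimal number of iterations up to absolute constants (Theorem 1).
- In Section 3, we show that one pair of Gibbs policies can explore order $\rho^2$ directions at once, whatever the base model.
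  - This gives a fast $1/\epsilon$ rate in $\widetilde O(d/\rho^2)$ iterations, for the last iterate and with no coverage assumption.
  - A single pair, chosen before any feedback, suffices once $\rho\gtrsim\sqrt d\,B/\epsilon$.
- In Section 4, we prove matching lower bounds on the number of iterations.
  - In the original class ($\rho=1$), $\Omega(d)$ iterations are necessary, even with best-of-$N$ sampling and noiseless rewards.
  - The threshold $\sqrt d\,B/\epsilon$ for a single iteration is sharp up to a constant factor.
  - Using substantially fewer than $d$ iterations forces a factor $1/\eta$ into the sample complexity.

### 1.1 Related Work

**KL-regularized RLHF.** The $1/\epsilon^2$ rate of Xiong et al. (2023) was sharpened to $1/(\eta\epsilon)$ by Zhao et al. (2024) under coverage conditions. Zhao et al. (2025) removed coverage through optimism. For linear rewards their result gives $\widetilde O(d^2/(\eta\epsilon))$ samples, with reward feedback and a policy update after every sample. Foster et al. (2025) study the computational cost of exploring with Gibbs policies, which they call proper policies. We study the cost in iterations.

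**Learning in few iterations.** The closest work on RLHF is Kim et al. (2026). They prove geometric convergence of on-policy DPO once the batch size exceeds a coverage coefficient, which can be exponential in $B/\eta$. They also remove coverage in two rounds by sampling from an optimal design, which need not be a Gibbs policy. The designs of Ruan et al. (2021) and Zanette et al. (2021) also leave the Gibbs class. Our complexity measure follows the deployment complexity of Huang et al. (2022), who treat deterministic and unrestricted policies. We know of no earlier coverage-free guarantee with $o(d)$ pairs of Gibbs policies and polynomial batches.

**Techniques.** Touching a function with a paraboloid is the basic step of the Alexandrov–Bakelman–Pucci maximum principle (see Caffarelli and Cabré, 1995). We combine it with a truncated form of D-optimal design (Kiefer and Wolfowitz, 1960) and the usual determinant potential (Abbasi-Yadkori et al., 2011). Enlarging the batch to remove a logarithm from that potential is an idea of Huang et al. (2022). Inflated reward perturbations are familiar from linear Thompson sampling (Agrawal and Goyal, 2013). Our lower bounds hide responses in the tail of the base model, as in Xie et al. (2024), and reveal one layer per round, as in Nemirovski (1994).

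## 2 Formulation and Existing Guarantees

### 2.1 Formulation of Iterative RLHF

The prompt space $\mathcal X$ and response space $\mathcal A$ are finite, and no bound depends on their sizes. The learner knows the prompt distribution $d_0$, the base policy $\pi_0$, and the KL coefficient $\eta>0$.

**Assumption 1.** The reward is $r^*(x,a)=\langle\theta^*,\phi(x,a)\rangle$. The feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ is known, $\|\phi\|\le1$, and $\|\theta^*\|\le B$ for a known $B$. Response $a^1$ is preferred to $a^2$ with probability $\sigma(r^*(x,a^1)-r^*(x,a^2))$, where $\sigma$ is the sigmoid.

Write $\mathrm{KL}$ for the divergence averaged over $x\sim d_0$. The objective and the Gibbs policies are

$$J(\pi)=\mathbb E_{x\sim d_0,\,a\sim\pi}[r^*(x,a)]-\eta\,\mathrm{KL}(\pi\|\pi_0),\qquad \pi_\theta(a|x)\propto\pi_0(a|x)\,e^{\langle\theta,\phi(x,a)\rangle/\eta}.$$

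The maximizer of $J$ is $\pi^*=\pi_{\theta^*}$. For $\rho\ge1$, let $\Pi_\rho=\{\pi_\theta:\|\theta\|\le\rho B\}$.

**Definition 1.** A *$(\rho,T,m)$-learner* runs for $T$ iterations. In each one, it chooses two policies from $\Pi_\rho$ based on earlier data. It then observes $m$ independent comparisons, each with a prompt from $d_0$ and one response drawn independently from each policy. After $n=mT$ comparisons it outputs an arbitrary policy $\hat\pi$, and it *succeeds* if $J(\pi^*)-J(\hat\pi)\le\epsilon$.

**Definition 2.** The *iteration complexity* $T^*(d,B,\rho,\epsilon)$ is the least $T\ge1$ such that a batch size polynomial in $1/\eta$ allows success with probability at least $3/4$, on every instance with $\eta\le1$.

The polynomial may depend arbitrarily on $d,B,\rho,\epsilon$, which only strengthens the lower bounds. In our upper bounds, *polynomial* means a fixed polynomial in $d,\rho,1/\gamma,1/\eta,1/\epsilon$ and $\log(1/\delta)$, where $\delta$ is the failure probability and $\gamma$ is defined next.

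**Notation.** Let $\gamma=1/(2+e^{2B}+e^{-2B})$ be the minimum of $\sigma'$ on $[-2B,2B]$. Note that $\gamma B^2\le1/4$. We write $\|u\|_\Sigma^2=u^\top\Sigma u$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 How Far the Existing Guarantee Can Be Improved

The policy class of Xiong et al. (2023) is $\Pi_1$, so their online guarantee corresponds to $T^*=\widetilde O(d)$. Our main theorem covers every $\rho$.

**Theorem 1.** *Let $\rho\ge1$ and $L=\log(B/\epsilon)$. If $3\le L\le d^{1/3}$, then*

$$T^*(d,B,\rho,\epsilon)=\Theta\Big(1+\frac d{\rho^2}+\frac{L}{\log(L+\rho^2/d)}\Big),$$

*with absolute constants. The upper bound holds for all $L\ge3$.*

The proof is in Appendix C. For example, at accuracy $\epsilon=B/d$ the theorem gives the following values.

| $\rho$ | $1$ | $d^{1/4}$ | $\sqrt d$ | $d$ |
|---|---|---|---|---|
| $T^*$ | $\Theta(d)$ | $\Theta(\sqrt d)$ | $\Theta(\log d/\log\log d)$ | $\Theta(1)$ |

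### 2.3 Preliminary

**Value function.** Define

$$V(\theta)=\eta\,\mathbb E_x\log\mathbb E_{a\sim\pi_0}e^{\langle\theta,\phi(x,a)\rangle/\eta}.$$

Differentiation gives $\nabla V(\theta)=\mathbb E_x\mathbb E_{\pi_\theta}[\phi]$ and $\eta\nabla^2V(\theta)=\mathbb E_x\mathrm{Cov}_{\pi_\theta}(\phi)$. So $V$ is smooth, convex and 1-Lipschitz. Substituting the formula for $\pi_\theta$ shows that

$$D(\theta,\theta'):=V(\theta)-V(\theta')-\langle\nabla V(\theta'),\theta-\theta'\rangle=\eta\,\mathrm{KL}(\pi_{\theta'}\|\pi_\theta),$$

and that $J(\pi^*)-J(\pi)=\eta\,\mathrm{KL}(\pi\|\pi^*)$ for every policy $\pi$. Like Xiong et al. (2023), we bound the suboptimality together with the forward divergence:

$$\mathrm{Err}(\theta):=J(\pi^*)-J(\pi_\theta)+\eta\,\mathrm{KL}(\pi^*\|\pi_\theta)=\langle\nabla V(\theta)-\nabla V(\theta^*),\theta-\theta^*\rangle.$$

**Sensitivity to perturbations.** The analysis is built on

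$$F_\theta(u)=V(\theta+u)+V(\theta-u)-2V(\theta)=\eta\,\mathrm{KL}(\pi_\theta\|\pi_{\theta+u})+\eta\,\mathrm{KL}(\pi_\theta\|\pi_{\theta-u}).$$

This function is convex and even, and $F_\theta(0)=0$.

**Lemma 1.** *For all $\theta,\theta',u$:*

1. *$F_\theta(\lambda u)\le\lambda F_\theta(u)$ for $\lambda\in[0,1]$;*
2. *$D(\theta+u,\theta)\le F_\theta(u)\le D(\theta+u,\theta')+D(\theta-u,\theta')$;*
3. *$\mathrm{Err}(\theta)\le F_{\theta^*}(2(\theta-\theta^*))$.*

*Proof.* Part 1 is convexity. Part 2 follows from $D\ge0$ and the identity $F_\theta(u)=D(\theta+u,\theta')+D(\theta-u,\theta')-2D(\theta,\theta')$, taking $\theta'=\theta$ for the left inequality. For part 3, the function $g(\lambda)=D(\theta^*+\lambda(\theta-\theta^*),\theta^*)$ is convex and nonnegative. Hence $\mathrm{Err}(\theta)=g'(1)\le g(2)$, and part 2 applies. ∎

**Covariance matrix.** Suppose that $(\pi_\theta,\pi_{\theta'})$ is deployed. Let $z=\phi(x,a^1)-\phi(x,a^2)$ and $v=\nabla V(\theta)-\nabla V(\theta')$. Conditional independence and Jensen's inequality give

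$$\mathbb E[zz^\top]\succeq vv^\top+\eta\nabla^2V(\theta)+\eta\nabla^2V(\theta').\tag{1}$$

The enhancer of Xiong et al. (2023) maximizes differences of mean features. With a single prompt, this uses only the rank-one term in (1). We use the two Hessians.

## 3 Online Iterative Learning with Opposite Perturbations

### 3.1 Algorithms

The following lemma selects the perturbation. It says that the Hessian at one well-chosen point is enough to certify that $F$ is small on a large ellipsoid.

**Lemma 2 (One informative point).** *Let $F:\mathbb R^d\to\mathbb R$ be convex, even and $C^2$, with $F(0)=0$. Let $\Sigma\succ0$ and $h,r>0$. There is a vector $u$ with $\|u\|_\Sigma\le r$ and $F(u)\le h$ that has the following property. Put $G=\frac{r^2}{2h}\nabla^2F(u)$, and let $k$ be the number of eigenvalues of $\Sigma^{-1/2}G\Sigma^{-1/2}$ that exceed $1$. Then*

$$F(y)\le h\qquad\text{whenever}\qquad\|y\|_{\Sigma+G}\le\frac r{6\sqrt{k+1}}.$$

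Informally, $u$ lies near a corner of the convex set $\{F\le h\}$, where many rare responses begin to appear together. The proof in Appendix A.1 defines $u$ through two explicit optimization problems.

Fix a regularization weight $\omega\in[1,T]$, and set

$$\xi=d\log(1+4(B+1)n)+\log(2T^2/\delta)+1.$$

Let $S_t=\mathbb E[zz^\top]$ for the pair deployed in iteration $t$. Define

$$\Sigma_t=\frac{I}{6B^2}+\frac{\gamma m}{12\omega\xi}\sum_{j<t}S_j,\qquad \theta_t=\operatorname*{argmin}_{\|\theta\|\le B}\Big\{\frac{\omega\xi}{B^2}\|\theta\|^2+\sum_{j<t}\ell_j(\theta)\Big\},\tag{2}$$

where $\ell_j$ is the negative log-likelihood of the labels in batch $j$.

> **Algorithm 1: Exploration with opposite perturbations**
>
> For $t=1,\dots,T$:
> 1. Compute $\theta_t$ and $\Sigma_t$ from (2).
> 2. Obtain $u_t$ from Lemma 2 with $F=F_{\theta_t}$, $\Sigma=\Sigma_t$, $h=\epsilon$ and $r=\rho/3$.
> 3. Collect $m$ comparisons between $\pi_{\theta_t+u_t}$ and $\pi_{\theta_t-u_t}$.
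>
> Output $\pi_{\theta_{T+1}}$.

For $\rho\ge6$, both policies belong to $\Pi_\rho$, since $\|\theta_t\pm u_t\|\le B+\sqrt6B\rho/3\le\rho B$.

### 3.2 Main Results: Larger Perturbations Give a Quadratic Speedup

**Theorem 2.** *Under Assumption 1, define*

$$s=\frac{\gamma\eta\epsilon\, m}{\omega\xi\rho^2},\qquad\iota=\frac{\log(1+n)}{\log(1+s)},\qquad q=\frac{\rho}{144\sqrt{1+4d\iota/T}}.$$

*If $s\ge1$ and $q\ge8$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Err}(\theta_{T+1})\le\max\Big\{\epsilon,\ 15B\Big(\frac8{q\sqrt\omega}\Big)^{\lceil T/2\rceil}\Big\}.$$

The proof is in Appendix A.3. In each iteration, either the number $k$ in Lemma 2 is of order $\rho^2$ or larger, and that many directions are explored, or a bound on the error contracts. The first case can occur only $O(d\iota/\rho^2)$ times.

**Corollary 1.** *Let $C_0=3456$. Each statement holds with probability at least $1-\delta$.*

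*(a) If $C\le\rho\le\sqrt d$ and $\epsilon,\eta\le1$, then Algorithm 1 achieves $\mathrm{Err}(\theta_{T+1})\le\epsilon$ with*

$$T=\widetilde O\Big(\frac d{\rho^2}\Big),\qquad n=\widetilde O\Big(\frac{d^2}{\gamma\eta\epsilon}\Big).$$

*(b) If $C_0^2d/\rho^2\le T\le d$, then a polynomial batch size gives*

$$\mathrm{Err}(\theta_{T+1})\le\max\Big\{\epsilon,\ 15B\Big(\frac{C_0\sqrt d}{\rho T}\Big)^{\lceil T/2\rceil}\Big\}.$$

*In particular, one iteration suffices if $\epsilon\le B$ and $\rho\ge15C_0\sqrt d\,B/\epsilon$.*

**Fewer iterations with the same labels.** The bound on $n$ in part (a) does not depend on $\rho$. Its dependence on $d,\eta,\epsilon$ matches the fully sequential bound of Zhao et al. (2025).

**No need for coverage.** The ratio $\pi^*/\pi_0$ may be exponential in $B/\eta$. Even so, part (b) gives two fixed Gibbs policies whose comparisons suffice, at polynomial cost, for every reward in the class.

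For small $\rho$ we use the rank-one term of (1). The next statement combines the arguments of Xiong et al. (2023) and Huang et al. (2022), and we include it for completeness.

**Proposition 1.** *A $(1,2d,m)$-learner with polynomial $m$ achieves $\mathrm{Err}\le\epsilon$ with probability at least $1-\delta$.*

## 4 Lower Bounds for Gibbs Policies

### 4.1 Main Results: Fewer Iterations Require Exponential Batches

**Theorem 3.** *Let $\rho,T\ge1$, and suppose that one of the following holds:*

*(a) $T\le d/(128\rho^2)$, $\ \epsilon\le B/8$, and $\eta\le\epsilon/\log(2d)$;*

*(b) $d\ge512T^3$, $\ \epsilon\le B\big(c\min\{1,\sqrt d/\rho\}/T^6\big)^T$, and $\eta\le\epsilon/((T+1)\log(2d))$.*

*Then there are a base policy and a feature map, with a single prompt, such that every $(\rho,T,m)$-learner with*

$$mT\le\tfrac1{16}e^{\epsilon/\eta}$$

*fails with probability at least $1/2$ for some $\|\theta^*\|\le B$.*

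The proof is in Appendix B. In part (a), the base model hides $d$ orthogonal responses. Uncovering one costs order $B^2$ in squared parameter norm, so a policy can uncover only $O(\rho^2)$ of them.

Part (b) uses a chain of $T+1$ hidden coordinates, where the value of each coordinate points to the block containing the next. The main step is to show that no policy in $\Pi_\rho$ can follow many pointers at once. For $T=1$, $d\ge512$ and $\epsilon\le cB$, it shows that one iteration requires $\rho\gtrsim\sqrt d\,B/\epsilon$, matching Corollary 1(b).

**Best-of-$N$ sampling does not avoid the bound.** Xiong et al. (2023, Section 5.2) suggest a best-of-$N$ enhancer. The proof of Theorem 3 counts only the responses drawn, so it covers any rule that selects among $N$ draws, with $mT$ replaced by $NmT$. It also applies when the exact reward of every drawn response is revealed. All rewards in the construction lie in $[0,B]$, and $B=1$ is allowed, so sigmoid saturation plays no role.

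### 4.2 Main Results: Few Iterations Cost a Factor $1/\eta$

The sample bound of Xiong et al. (2023) does not involve $\eta$, whereas Corollary 1 does. Some such dependence is unavoidable.

**Theorem 4.** *Let $\eta d\le\epsilon\le B/12$. There are a base policy and a feature map such that, for every $\rho$, any $(\rho,T,m)$-learner that succeeds with probability at least $3/4$ for all $\|\theta^*\|\le B$ satisfies*

$$T\log\big(21\sqrt{\epsilon/\eta}\big)+4\eta\epsilon\, n\ \ge\ \frac{3d}{32}-1.$$

Thus $T\le cd/\log(2\epsilon/\eta)$ forces $n=\Omega(d/(\eta\epsilon))$. The proof is in Appendix B.4.

## 5 Conclusion

Iterative RLHF in the policy class of Xiong et al. (2023) needs order $d$ iterations. Allowing the deployed rewards to be $\rho$ times larger reduces this to order $d/\rho^2$, down to a sublogarithmic floor that we also determine.

These results are information-theoretic. The learner knows $d_0$, the choice of $u_t$ involves nonconvex optimization, and the constants are large. Two quantitative questions remain open: the exact iteration complexity when $\log(B/\epsilon)>d^{1/3}$, and the factor $d$ between the sample bounds of Corollary 1(a) and Theorem 4.

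## A Proof of the Upper Bounds

### A.1 Construction of the Perturbation

**Lemma 3 (Truncated optimal design).** *Let $\mathcal K\subset\mathbb R^d$ be nonempty and compact. There is a matrix $Q\in\mathrm{conv}\{vv^\top:v\in\mathcal K\}$ such that*

$$v^\top(Q+I/2)^{-1}v\le9(k_0+1)\qquad\text{for all }v\in\mathcal K,$$

*where $k_0$ is the number of eigenvalues of $Q$ that exceed $1$.*

*Proof.* Let $Q$ maximize $\Phi(Q)=\prod_i\max\{1,\lambda_i(Q)\}$ over the convex hull, which is compact. By eigenvalue interlacing, for any $Q'\succeq0$, the value $\Phi(Q')$ is at least the determinant of the compression of $Q'$ to any subspace.

Fix $v\in\mathcal K$. If $k_0=0$, then $\|v\|^2\le\Phi(vv^\top)\le\Phi(Q)=1$, which gives the claim.

Otherwise, let $U$ be the span of the eigenvectors with eigenvalues above $1$, and let $Q_U$ be the part of $Q$ on $U$. Write $v=v_1+v_2$ with $v_1\in U$ and $v_2\perp U$. The matrix $Q'=(k_0Q+vv^\top)/(k_0+1)$ is feasible and dominates $(k_0Q_U+vv^\top)/(k_0+1)$. We use $(k_0/(k_0+1))^{k_0}\ge1/e$ in both of the following bounds. Compressing to $U$ gives

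$$\Phi(Q)\ge\Phi(Q')\ge e^{-1}\Phi(Q)\big(1+v_1^\top Q_U^{-1}v_1/k_0\big).$$

If $v_2\ne0$, compressing to $U\oplus\mathbb Rv_2$ and taking a Schur complement gives

$$\Phi(Q)\ge\Phi(Q')\ge e^{-1}\Phi(Q)\,\|v_2\|^2/(k_0+1).$$

Therefore

$$v^\top(Q+I/2)^{-1}v\le v_1^\top Q_U^{-1}v_1+2\|v_2\|^2\le(e-1)k_0+2e(k_0+1)\le9(k_0+1).\qquad∎$$

*Proof of Lemma 2.* After a linear change of variables, we may take $\Sigma=I$. The set $\mathcal P=\{F\le h\}$ is closed, convex and symmetric, and contains a neighborhood of $0$. Its polar

$$\mathcal P^\circ=\{v:|\langle v,y\rangle|\le1\text{ for all }y\in\mathcal P\}$$

is therefore compact, and $\mathcal P^{\circ\circ}=\mathcal P$. Apply Lemma 3 to $\mathcal K=(r/2)\mathcal P^\circ$. The resulting matrix satisfies $y^\top Qy\le r^2/4$ for all $y\in\mathcal P$.

Let $\Psi(y)=(r^2/h)F(y)+\|y\|^2$. The set $\{\Psi\le r^2\}$ is compact and lies in $\mathcal P\cap\{\|y\|\le r\}$. Choose

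$$u\in\operatorname*{argmin}_{y:\ \Psi(y)\le r^2}\ \big\{\Psi(y)-2y^\top Qy\big\}.$$

This objective equals $0$ at the origin and is at least $r^2/2$ wherever $\Psi=r^2$. So $u$ is an interior minimizer, and the Hessian of the objective at $u$ is positive semidefinite. That Hessian is $2G+2I-4Q$, so

$$G\succeq2Q-I.$$

In particular, $k\ge k_0$. Averaging $I+G\succeq2Q$ with $I+G\succeq I$ gives $I+G\succeq Q+I/2$. By Lemma 3,

$$\|v\|_{(I+G)^{-1}}\le6\sqrt{k+1}/r\qquad\text{for all }v\in\mathcal P^\circ.$$

If $\|y\|_{I+G}\le r/(6\sqrt{k+1})$, then Cauchy–Schwarz gives $|\langle v,y\rangle|\le1$ for all $v\in\mathcal P^\circ$. Hence $y\in\mathcal P$. ∎

### A.2 Construction of the Confidence Set

Since $S_t\preceq4I$ and $\gamma B^2\le1/4$, we always have

$$\det\Sigma_{T+1}\le(1+n)^d\det\Sigma_1.\tag{3}$$

**Lemma 4.** *Let $b_t=\|\theta_{t+1}-\theta_t\|_{\Sigma_t}$. For any rule that selects the deployed policies, with probability at least $1-\delta$,*

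$$\|\theta^*-\theta_t\|_{\Sigma_t}\le1\ \ (t\le T+1),\qquad b_t\le1\ \ (t\le T),\qquad\sum_{t=1}^Tb_t^2\le T/\omega.$$

*Proof.* Subtract a constant from each $\ell_j$ so that $\ell_j(\theta^*)=0$. For a fixed $\theta$ and a fixed interval of batches, $\exp(-\sum_j\ell_j(\theta))$ is a likelihood ratio with mean one. The sum is $2n$-Lipschitz in $\theta$, and the ball of radius $B$ has a $1/(2n)$-net of size at most $(1+4Bn)^d$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\sum_{j=t'}^t\ell_j(\theta)\ge-\xi\qquad\text{for all }t'\le t\text{ and }\|\theta\|\le B.\tag{4}$$

Next, fix a unit vector $w$, and for each comparison let $X=\langle w,z\rangle^2/4\in[0,1]$. Since $e^{-X}\le1-X/2$, the exponential of $\sum(\frac12\mathbb E[X\mid\text{past}]-X)$ has mean at most one. This sum is a quadratic form in $w$ with operator norm at most $n$, so it is $2n$-Lipschitz on the unit sphere. The same net argument shows that, with probability at least $1-\delta/2$,

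$$\sum_{j<t}\sum_{i=1}^mz_{j,i}z_{j,i}^\top\succeq\frac m2\sum_{j<t}S_j-4\xi I\qquad\text{for all }t.\tag{5}$$

Assume (4) and (5), and let $\mathcal L_t$ be the objective in (2). On the ball of radius $B$,

$$\tfrac12\nabla^2\mathcal L_t\succeq\Big(\frac{\omega\xi}{B^2}-2\gamma\xi\Big)I+\frac{\gamma m}4\sum_{j<t}S_j\succeq3\omega\xi\,\Sigma_t.$$

Put $\lambda_t=\mathcal L_t(\theta_t)$. Then $\lambda_1=0$ and $-\xi\le\lambda_t\le\mathcal L_t(\theta^*)\le\omega\xi$. First-order optimality of $\theta_t$ gives

$$3\omega\xi\|\theta-\theta_t\|^2_{\Sigma_t}\le\mathcal L_t(\theta)-\lambda_t\qquad\text{for }\|\theta\|\le B.$$

Taking $\theta=\theta^*$ proves the first claim. Taking $\theta=\theta_{t+1}$ and applying (4) to batch $t$ gives

$$3\omega\xi\, b_t^2\le\lambda_{t+1}-\lambda_t+\xi.$$

The right side is at most $(\omega+2)\xi$, and its sum over $t$ is at most $(\omega+T)\xi\le2T\xi$. This proves the other two claims. ∎

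### A.3 Proof of Theorem 2

We work on the event of Lemma 4 and use the potential

$$A_t=\max\{F_{\theta^*}(u):\|u\|_{\Sigma_t}\le3\}.$$

It is nonincreasing in $t$. Since $V$ is 1-Lipschitz, $A_1\le6\sqrt6B\le15B$. By Lemma 1(3), $\mathrm{Err}(\theta_{T+1})\le A_{T+1}$. We may assume that $A_{T+1}>\epsilon$, as otherwise the proof is complete.

**Step 1: at least half of the iterations are good.** Let $G_t$ and $k_t$ be the matrix and integer of Lemma 2 in iteration $t$. By (1),

$$S_t\succeq\eta\nabla^2F_{\theta_t}(u_t)=\frac{18\eta\epsilon}{\rho^2}G_t.$$

Hence $\Sigma_{t+1}\succeq\Sigma_t+sG_t$, and $\det\Sigma_{t+1}\ge(1+s)^{k_t}\det\Sigma_t$. By (3), $\sum_tk_t\le d\iota$.

Call iteration $t$ *good* if $k_t\le4d\iota/T$ and $b_t\le2/\sqrt\omega$. Each condition fails at most $T/4$ times, so at least $\lceil T/2\rceil$ iterations are good. In a good iteration, Lemma 2 and $s\ge1$ imply

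$$F_{\theta_t}(y)\le\epsilon\qquad\text{whenever }\|y\|_{\Sigma_{t+1}}\le8q.\tag{6}$$

**Step 2: the effect of moving the estimate.** If $\|u\|_{\Sigma_t}\le2$, then $\|\theta_t\pm u-\theta^*\|_{\Sigma_t}\le3$. Using both sides of Lemma 1(2),

$$F_{\theta_t}(u)\le D(\theta_t+u,\theta^*)+D(\theta_t-u,\theta^*)\le2A_t.$$

Let $w=\theta_{t+1}-\theta_t$. Since $b_t\le1$, Lemma 1(1) gives

$$F_{\theta_t}(2w)\le2b_tA_t.\tag{7}$$

**Step 3: contraction.** Fix a good iteration $t$ and a vector $u$ with $\|u\|_{\Sigma_{t+1}}\le3$. Put $y_\pm=\theta^*-\theta_{t+1}\pm qu$. Then $\theta^*\pm qu=\theta_t+w+y_\pm$, and $\|2y_\pm\|_{\Sigma_{t+1}}\le2+6q\le8q$. By Lemma 1(2), convexity, (6) and (7),

$$D(\theta^*\pm qu,\theta_t)\le F_{\theta_t}(w+y_\pm)\le\tfrac12F_{\theta_t}(2w)+\tfrac12F_{\theta_t}(2y_\pm)\le b_tA_t+\epsilon/2.$$

Adding the two signs and applying Lemma 1(1) and 1(2),

$$qF_{\theta^*}(u)\le F_{\theta^*}(qu)\le2b_tA_t+\epsilon.$$

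So $qA_{t+1}\le2b_tA_t+\epsilon$. Since $\epsilon<A_{t+1}$ and $q\ge2$,

$$A_{t+1}\le\frac{4b_t}{q}A_t\le\frac8{q\sqrt\omega}A_t.$$

The last factor is at most one. Multiplying over the good iterations proves the theorem. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

*Corollary 1(a).* Let $\Lambda=\log(d/(\gamma\eta\epsilon\delta))\ge1$. Take $\omega=1$ and

$$T=\lceil C_1d\Lambda/\rho^2\rceil,\qquad m=\lceil C_1d\rho^2\Lambda/(\gamma\eta\epsilon)\rceil.$$

Since $B+1\le1/\gamma$, both $\log(1+n)$ and $\xi/d$ are $O(\Lambda+\log C_1)$. For a large absolute constant $C_1$, we get $s\ge1$ and $4d\iota/T\le\rho^2/(2\cdot2304^2)$. Thus $q\ge16$ once $\rho\ge2304\sqrt2$. Finally, $T\ge C_1\Lambda$ gives $15B\,2^{-T/2}\le\epsilon$. ∎

*Corollary 1(b).* Take $\omega=T$, and choose $m$ with $m\ge T\big(T\xi\rho^2/(\gamma\eta\epsilon)\big)^2$. A polynomial $m$ suffices, because $\xi$ is logarithmic in $m$. Then $s^2\ge n$, so $s\ge1$ and $\iota\le2$. Since $T\le d$,

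$$q\ge\frac{\rho\sqrt T}{432\sqrt d}\ge8.$$

Substituting into Theorem 2 gives the bound. ∎

*Proposition 1.* Use (2) with $\omega=1$ and $T=2d$. Define

$$g_t=\max_{\|\theta\|\le B}\|\nabla V(\theta)-\nabla V(0)\|_{\Sigma_t^{-1}}.$$

In iteration $t$, compare the Gibbs policy of a maximizer with $\pi_0$. Choose a polynomial $m$ for which $s'=\gamma m\epsilon^2/(48\xi)$ is at least $\sqrt n$.

If $g_{T+1}>\epsilon/2$, then every $g_t>\epsilon/2$. By (1), each iteration then multiplies the determinant by more than $1+s'$. This contradicts (3), since $(1+s')^{2d}\ge(1+n)^d$. Hence, on the event of Lemma 4, Cauchy–Schwarz gives $\mathrm{Err}(\theta_{T+1})\le2g_{T+1}\le\epsilon$. ∎

## B Proof of the Lower Bounds

### B.1 Competitive Responses

Both parts of Theorem 3 use one prompt, a response set with $\log|\mathcal A|\le\epsilon/\eta$, and a base policy $\pi_0(a)\propto e^{-\mathrm{cost}(a)/\eta}$. Define

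$$f_\theta(a)=\langle\theta,\phi(a)\rangle-\mathrm{cost}(a),\qquad\mathrm{gap}_\theta(a)=\max_{a'}f_\theta(a')-f_\theta(a).$$

Call $a$ *competitive* for $\theta$ if $\mathrm{gap}_\theta(a)\le2\epsilon$.

**Lemma 5.** *(i) If $n\le e^{\epsilon/\eta}/16$, then with probability at least $7/8$, every response drawn is competitive for the policy that drew it. This holds however the labels are generated.*

*(ii) An $\epsilon$-optimal policy puts mass at most $1/2$ on $\{a:\mathrm{gap}_{\theta^*}(a)\ge4\epsilon\}$.*

*Proof.* We have $\pi_\theta(a)\le e^{-\mathrm{gap}_\theta(a)/\eta}$. So each of the $2n$ draws is noncompetitive with probability at most $|\mathcal A|e^{-2\epsilon/\eta}\le e^{-\epsilon/\eta}$, which proves (i).

Up to a constant, $J(\pi)$ equals $\mathbb E_\pi f_{\theta^*}$ plus $\eta$ times the entropy of $\pi$. Hence

$$J(\pi^*)-J(\pi)\ge\mathbb E_\pi\mathrm{gap}_{\theta^*}-\eta\log|\mathcal A|.$$

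An $\epsilon$-optimal policy therefore has expected gap at most $2\epsilon$, and Markov's inequality proves (ii). ∎

### B.2 Proof of Theorem 3(a)

Let $\mathcal A=\{0,1,\dots,d\}$. Response $0$ has feature $0$ and cost $0$. Response $i\ge1$ has feature $e_i$ and cost $B/2$. Draw $i^*$ uniformly from $[d]$, and set $\theta^*=Be_{i^*}$. Every response other than $i^*$ has gap at least $B/2\ge4\epsilon$, so success requires $\hat\pi(i^*)\ge1/2$.

If $i\ge1$ is competitive for $\theta$, then $\langle\theta,e_i\rangle\ge B/2-2\epsilon\ge B/4$. A policy in $\Pi_\rho$ thus has at most $16\rho^2$ such responses.

Couple the true run with a *null run*, which uses the same randomness but generates labels from the zero reward. The null run is independent of $i^*$, and the two runs agree unless the null run draws $i^*$. Success therefore requires one of three events in the null run:

- A noncompetitive response is drawn. This has probability at most $1/8$.
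- Response $i^*$ is competitive for some deployed policy. This has probability at most $32\rho^2T/d\le1/4$.
- The output gives $i^*$ mass at least $1/2$. This has probability at most $2/d\le1/8$.

The success probability, averaged over $i^*$, is at most $1/2$. ∎

### B.3 Proof of Theorem 3(b)

**Parameters.** Set

$$H=T+1,\qquad M=8TH,\qquad K=\lfloor d/(HM)\rfloor,\qquad P=2M+1,$$

$$\tau=P\max\{1,\rho\sqrt{H/K}\},\qquad\alpha=\frac1{4P\tau},\qquad\mu=\frac B{2P^2\sqrt H}.$$

Since $HM\le32T^3$, we have $K\ge16$ and $H/K\le128T^4/d$. Also $P\le33T^2$. It follows that

$$\alpha\ge\frac{\min\{1,\sqrt d/\rho\}}{CT^6},\qquad\mu\ge\frac B{CT^{4.5}}.$$

For a small enough absolute constant $c$, the hypothesis on $\epsilon$ therefore implies

$$2\epsilon\le\mu\alpha^T.\tag{8}$$

**Responses.** A response is a sequence $a=(i_j,p_j)_{j=1}^H$ of indices $i_j\in\{0,\dots,K\}$ and pointers $p_j\in[P]$. We set $p_0=2$. There are $((K+1)P)^H\le(2d)^H$ responses, so $\log|\mathcal A|\le\epsilon/\eta$.

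Choose orthonormal vectors $e_{j,p,i}\in\mathbb R^d$ for $j\in[H]$, even $p\in[P]$, and $i\in[K]$. Each level $j$ thus has $M$ blocks of $K$ basis vectors. Put $e_{j,p,i}=0$ if $p$ is odd or $i=0$. We say that $a$ *uses* $e_{j,p_{j-1},i_j}$ at level $j$. Define

$$\phi(a)=\frac1{2P}\sum_{j=1}^H\alpha^{j-1}p_j\,e_{j,p_{j-1},i_j},\qquad\mathrm{cost}(a)=\frac\mu2\sum_{j=1}^H\alpha^{j-1}p_j^2.$$

Then $\|\phi(a)\|\le1$. Rescale parameters by $\vartheta=(P\sqrt H/B)\,\theta$, and write $y_j=\langle\vartheta,e_{j,p_{j-1},i_j}\rangle$. This gives

$$f_\theta(a)=\mu\sum_{j=1}^H\alpha^{j-1}\big(p_jy_j-p_j^2/2\big).\tag{9}$$

**Lemma 6.** *Fix $\|\theta\|\le\rho B$. At each level, the responses that are competitive for $\theta$ use at most $2K$ basis vectors in total.*

*Proof.* Let $Y_j(p)=\max_{0\le i\le K}\langle\vartheta,e_{j,p,i}\rangle$, which is zero for odd $p$. Call $a$ *regular at level $j$* if $p_{j-1}$ is even and $y_j\le\tau$.

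Suppose that $a$ is competitive and regular at level $j+1$, where $1\le j\le T$. Write $Y=Y_j(p_{j-1})$. Modify $a$ in three places:

- Replace $i_j$ by an index attaining $Y$.
- Replace $p_j$ by $p_j\pm1$. Both signs are allowed because $p_j$ is even.
- Replace $i_{j+1}$ by $0$.

In (9), the bracket at level $j$ increases by at least $\pm(Y-p_j)-1/2$. The bracket at level $j+1$ decreases by $p_{j+1}y_{j+1}\le P\tau$. No other bracket changes. By (8), the gap of $a$ is at most $\mu\alpha^j$, so

$$|Y-p_j|\le\tfrac12+\alpha(P\tau+1)<1.\tag{10}$$

Since $2\le p_j\le P-1$, this gives $0<Y<P$. Hence $p_{j-1}$ is even and $y_j\le Y\le\tau$. That is, $a$ is also regular at level $j$.

By downward induction, a competitive response that is regular at level $j$ satisfies $|Y_l(p_{l-1})-p_l|<1$, with $p_l$ even, for every $1\le l<j$. An open interval of length two contains at most one even integer. So $p_1,\dots,p_{j-1}$ are determined in turn by $\theta$ alone. All competitive responses that are regular at level $j$ therefore use the same block there.

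Any other basis vector used at level $j$ by a competitive response has $\vartheta$-coordinate above $\tau$. There are at most $\|\vartheta\|^2/\tau^2\le\rho^2P^2H/\tau^2\le K$ such vectors. ∎

**The hidden reward.** Draw all $i_j^*\in[K]$ and all even $p_j^*\in[P]$ uniformly and independently, with $p_0^*=2$. Let

$$e_j^*=e_{j,p_{j-1}^*,i_j^*},\qquad\vartheta^*=\sum_{j=1}^Hp_j^*e_j^*.$$

Then $\|\theta^*\|\le B$. Under $\theta^*$, the bracket at level $j$ in (9) is at most $(p_j^*)^2/2$, and it is negative unless the response uses $e_j^*$. The response $(i_j^*,p_j^*)_{j=1}^H$ attains all these maxima. Hence every response with $i_H\ne i_H^*$ has gap at least $2\mu\alpha^T\ge4\epsilon$. Success requires $\hat\pi(i_H=i_H^*)\ge1/2$.

**One level per iteration.** Couple the true run with a *truncated run*, whose labels in iteration $t$ are generated from $\vartheta=\sum_{j\le t}p_j^*e_j^*$. The two runs agree unless, in some iteration $t$, the truncated run draws a response that uses $e_j^*$ with $j>t$.

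In the truncated run, the policies of iteration $t$ depend on the hidden variables only through $(i_l^*,p_l^*)_{l\le t-1}$. For $j>t$, the vector $e_j^*$ is independent of these policies and uniform over the $MK$ basis vectors of level $j$. Likewise, the output is independent of $i_H^*$. Success therefore requires one of three events in the truncated run:

- A noncompetitive response is drawn. This has probability at most $1/8$.
- For some $t<j$, a response that is competitive for a policy of iteration $t$ uses $e_j^*$. By Lemma 6, this has probability at most
$$\sum_{t=1}^T2(H-t)\frac{2K}{MK}=\frac{2TH}M=\frac14.$$
- The output gives $\{i_H=i_H^*\}$ mass at least $1/2$. This has probability at most $2/K\le1/8$.

The average success probability is at most $1/2$. ∎

### B.4 Proof of Theorem 4

Let $R=\lceil11\epsilon/(\eta d)\rceil$ and $\beta=\eta Rd\in[11\epsilon,12\epsilon]$. Take one prompt, $\mathcal A=\{\pm1\}^{d\times R}$, the uniform base policy, and

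$$\phi_i(a)=\frac1{R\sqrt d}\sum_{j=1}^Ra_{ij}.$$

Every Gibbs policy is a product measure, so its feature covariance is at most $I/(Rd)$.

By the Gilbert–Varshamov bound, there is a set $W\subset\{\pm1\}^d$ with $|W|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Draw $w$ uniformly from $W$, and let $\theta^*=\theta_w:=\beta w/\sqrt d$. Then $\|\theta_w\|\le B$ and $\pi_{\theta_w}(a)\propto\exp(\sum_{i,j}w_ia_{ij})$.

For distinct $w,w'\in W$ and any policy $\pi$, Jensen's inequality gives

$$\eta\,\mathrm{KL}(\pi\|\pi_{\theta_w})+\eta\,\mathrm{KL}(\pi\|\pi_{\theta_{w'}})\ge-2\eta\log\sum_a\sqrt{\pi_{\theta_w}(a)\pi_{\theta_{w'}}(a)}\ge\frac\beta2\log\cosh1>2\epsilon.$$

A successful output therefore identifies $w$. By Fano's inequality, the mutual information between $w$ and the data, given the learner's randomness, is at least $3d/32-1$.

Now condition on the learner's randomness and on the data before a given iteration. The feature difference $z$ then has a fixed mean $\bar z$ with $\|\bar z\|\le2$, and covariance at most $2I/(Rd)$. Let $\zeta$ be $\langle\theta_w,\bar z\rangle$ rounded to the nearest multiple of $\sqrt{\eta\beta}$. It takes at most $4\sqrt{\beta/\eta}+2\le21\sqrt{\epsilon/\eta}$ values.

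Given $\zeta$, compare the batch with one that has the same response distribution and independent $\mathrm{Ber}(\sigma(\zeta))$ labels. Since $\sigma'\le1/4$, the KL divergence between $\mathrm{Ber}(\sigma(x))$ and $\mathrm{Ber}(\sigma(x'))$ is at most $(x-x')^2/8$. So, given $\zeta$, the information that the batch carries about $w$ is at most

$$\frac m8\,\mathbb E\big(\langle\theta_w,z\rangle-\zeta\big)^2\le\frac m8\Big(\frac{2\beta^2}{Rd}+\frac{\eta\beta}4\Big)=\frac{9m\eta\beta}{32}\le4m\eta\epsilon.$$

Adding the entropy of $\zeta$ and summing over the $T$ iterations proves the theorem. ∎

## C Proof of Theorem 1

Write $\kappa=\rho^2/d$ and $T_0=1+1/\kappa+L/\log(L+\kappa)$.

**Upper bound.** Let $C_2=2C_0^2$ and $T=\lceil C_2T_0\rceil$. If $T>d$, then Proposition 1 gives $T^*\le2d<2T$. Otherwise Corollary 1(b) applies.

Since $\kappa T\ge C_2$ and $T\ge C_2$, we have $\kappa T^2/C_0^2\ge T+\kappa$. We also have $(T+\kappa)^2\ge L+\kappa$. Indeed, if $\kappa\ge L$, then $(T+\kappa)^2\ge2\kappa$. If $\kappa<L$, then $T\ge C_2L/\log(2L)\ge\sqrt{2L}$. Consequently,

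$$15B\Big(\frac{C_0\sqrt d}{\rho T}\Big)^{\lceil T/2\rceil}\le15B\,(L+\kappa)^{-T/8}\le15Be^{-C_2L/8}\le\epsilon.$$

**Lower bound.** As $\eta\to0$, the quantity $e^{\epsilon/\eta}$ outgrows every polynomial in $1/\eta$. So $T^*$ cannot equal any $T$ that satisfies the conditions on $T$ and $\epsilon$ in Theorem 3.

Since $L\ge3$ implies $\epsilon\le B/8$, part (a) gives $T^*>1/(128\kappa)$.

For part (b), we may assume that its constant $c$ is at most $1$. Let $c'=1/(8+\log(1/c))$, and suppose that $1\le T\le c'L/\log(L+\kappa)$. Then $T\le L/8\le d^{1/3}/8$, so $d\ge512T^3$. Moreover,

$$T\log\frac{T^6\max\{1,\sqrt\kappa\}}c\le\big(7+\log(1/c)\big)\,T\log(L+\kappa)\le L,$$

which is the condition on $\epsilon$ in part (b). Hence $T^*>c'L/\log(L+\kappa)$.

Together with $T^*\ge1$, these two bounds give $T^*=\Omega(T_0)$. ∎
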